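# Almost Everywhere Stability of Linear Systems with an Exact Constraint Set: A $C^{1,\alpha}$ Theorem and a $C^1$ Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amaya, Bosch and Goberna gave a Slater-type condition for the lower semicontinuity of the feasible set mapping of a linear system whose variable is confined to a fixed convex set $X\subset\mathbb R^n$. For finite systems and $X$ with non-empty interior, their condition holds at almost every consistent system. We study how far convexity can be relaxed in this almost everywhere conclusion. The conclusion holds, for any finite number of equations and inequalities, when $X$ is a countable union of $C^{1,\alpha}$ submanifolds with $\alpha>0$. It fails for $C^1$ submanifolds. For $m$ equations and $3\le m<d\le n-3$, we construct a $C^1$ sphere of dimension $d$ on which a positive measure set of consistent systems can be made inconsistent by arbitrarily small changes of the right-hand side. In the same range we construct a closed, non-compact $C^1$ submanifold on which lower semicontinuity fails at almost every system.

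**Mathematics Subject Classification (2020):** Primary: 49K40, 90C31; Secondary: 28A75, 58K05.

**Key words:** Stability, feasible set mapping, ill-posedness, Sard's theorem, Venetian blinds.

## 1 Introduction

Let $X$ be a non-empty subset of $\mathbb R^n$, the *exact constraint set*, and let
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\},$$
where $W$ and $E$ are finite, disjoint and not both empty. We write $m$ for the number of equations. Every coefficient may be perturbed, while $X$ stays fixed. The systems with these index sets form a Euclidean space $\Theta$, and "almost every" refers to Lebesgue measure on it.

Let $\mathcal F^X(\sigma)$ be the set of solutions of $\sigma$ in $X$, and let $\Theta_c^X$ be the set of systems having such a solution. The mapping $\mathcal F^X$ is *lower semicontinuous* (lsc) at $\sigma$ if each open set meeting $\mathcal F^X(\sigma)$ also meets $\mathcal F^X(\sigma_1)$ for all $\sigma_1$ near $\sigma$. At a consistent system this implies $\sigma\in\operatorname{int}\Theta_c^X$. That in turn implies that $\sigma$ is *RHS-stably consistent*, meaning that consistency survives all sufficiently small changes of the right-hand side (RHS).

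The last two properties were studied by Amaya and Goberna [2]. Amaya, Bosch and Goberna [1, Proposition 14] showed that the three properties coincide for finite systems when $X=\mathbb R^n$. They also proved that $\mathcal F^X$ is lsc at $\sigma$ if $X$ is convex, the vectors $a_t$, $t\in E$, are linearly independent, and some solution in $\operatorname{int}X$ satisfies the inequalities strictly [1, Proposition 13]. For convex $X$ with interior points, almost every consistent system meets these requirements, since the consistent right-hand sides form a convex set, whose boundary is null. We ask for which non-convex sets instability remains this rare.

The classical tool is transversality. Let $X$ be a $C^k$ submanifold of dimension $d$. If $k>\max\{0,d-m\}$, Sard's theorem [12] gives transversality for almost every RHS; see [13] for its use in optimization, and [14], [9] for its failure with less smoothness. When the left-hand side varies too, $k=2$ is enough, because the non-transversal systems of equations then lie in a $C^1$ image of a manifold of dimension $\dim\Theta-1$. Finer theorems on generic linear maps are due to Mather [10] and Ichiki (see [7] and its references).

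In the opposite direction, Buczolich [3] found a $C^1$ surface in $\mathbb R^3$ whose tangent planes fill an open set of planes. This is the closest earlier example known to us. However, tangency need not cause instability, and on that surface $\mathcal F^X$ is still lsc almost everywhere (Proposition 4).

We show that the limit lies between $C^1$ and the Hölder classes.

- If $X$ is a countable union of $C^{1,\alpha}$ submanifolds, with $\alpha>0$ arbitrarily small, then $\mathcal F^X$ is lsc at almost every system (Proposition 3). This holds in all dimensions. It does not come from transversality, which can fail on an open set of systems (Example 6).
- If $W=\emptyset$ and $3\le m<d\le n-3$, there is a $d$-dimensional $C^1$ sphere for which the consistent systems that are not RHS-stably consistent have positive measure (Proposition 9). There is also a closed $d$-dimensional $C^1$ submanifold for which $\mathcal F^X$ is lsc at almost no system (Corollary 10).

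The first proof adapts the energy method for projections (Kaufman [8]; see [11, Chapter 9]) by averaging over the size of the perturbation. The second combines Kaufman's nested cubes [9] with Venetian blinds, the device behind the theorems on prescribed projections of Davies [5] and Falconer [6]; see [4] for recent developments. The sets in those theorems carry no smoothness requirement. Here the blinds must lie on a $C^1$ graph, and the parts of the graph that join them must also be missed by most systems.

Section 2 fixes the notation. Section 3 proves the positive results. Section 4 constructs $C^1$ mappings with prescribed tangents, and Section 5 turns them into constraint sets. Section 6 gives the conclusions and describes the case left open.

## 2 Preliminaries

For a vector or a matrix, $|\cdot|$ is the largest absolute value of an entry. The Euclidean norm is $\|\cdot\|$, Lebesgue measure in any dimension is $\operatorname{vol}$, and $e_1,e_2,\dots$ are the coordinate vectors. A $C^{1,\alpha}$ submanifold is a set that is locally the graph of a mapping with $\alpha$-Hölder derivative. Its tangent space at $z$ is denoted by $T_z$. For $Y\subset\mathbb R^n$ we put
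$$\mathcal N^Y=\Theta_c^Y\setminus\operatorname{int}\Theta_c^Y .$$

**Lemma 1** *The systems at which $\mathcal F^X$ is not lsc form the set $\bigcup_U\mathcal N^{X\cap U}$, where $U$ runs over the open cubes with rational vertices. If $X$ is a countable union of compact sets, each $\mathcal N^{X\cap U}$ is a Borel set.*

**Proof:** The first statement is the definition of lower semicontinuity, tested on a base. The second holds because $\Theta_c^Y$ is closed when $Y$ is compact. $\square$

When $W=\emptyset$ we identify $\{Ax=b\}$ with $(A,b)$. A point $z$ of a $C^1$ submanifold $Y$ is *regular* for $A$ if $A(T_z)=\mathbb R^m$. In that case $(A,Az)\in\operatorname{int}\Theta_c^Y$, by the implicit function theorem.

For a finite Borel measure $\mu$ on $\mathbb R^m$, let
$$I(\mu)=\liminf_{t\to0}\ t^{-m}(\mu\otimes\mu)\{(y,\tilde y):|y-\tilde y|\le t\},$$
where $t$ runs through $1,\frac12,\frac13,\dots$. The following inequality is standard.

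**Lemma 2** *For every non-empty bounded open set $\Omega\subset\mathbb R^m$, we have $\mu(\Omega)^2\le I(\mu)\operatorname{vol}\Omega$.*

**Proof:** Put $\mu_t(y)=t^{-m}\mu(y+[-t/2,t/2]^m)$. Fubini's theorem gives $\int\mu_t^2\le t^{-m}(\mu\otimes\mu)\{|y-\tilde y|\le t\}$. Since $\Omega$ is open, $\mu(\Omega)\le\liminf\int_\Omega\mu_t$. The Cauchy–Schwarz inequality finishes the proof. $\square$

## 3 Lower semicontinuity of $\mathcal F^X$ almost everywhere

An unstable system of equations on a manifold of dimension at least $m$ becomes stable after almost any tilt about one of its solutions. We show that, on a $C^{1,\alpha}$ manifold, tilting cannot compress the unstable systems into a set of small measure at all small scales.

**Proposition 3** *Let $X$ be a countable union of $C^{1,\alpha}$ submanifolds, where the dimension and the exponent $\alpha>0$ may depend on the submanifold. Then $\mathcal F^X$ is lsc at almost every $\sigma\in\Theta$.*

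**Proof:** A union of mappings that are lsc at $\sigma$ is lsc at $\sigma$. So we may assume that $X$ is one submanifold, of dimension $d$. Until Step 4 we take $W=\emptyset$.

By Lemma 1 we must show that $\mathcal N^Y$ is null for $Y=X\cap U$. If $d<m$, then $AY$ is null for every $A$, and we are done. Let $d\ge m$ and suppose that $\operatorname{vol}\mathcal N^Y>0$. Choose a compact set $Y_0\subset Y$ and a compact set $K\subset\mathcal N^Y\cap\Theta_c^{Y_0}$ of positive measure. For $(A,b)\in K$, let $z(A,b)$ be the lexicographically least solution in $Y_0$. This is a Borel function.

Let $\Pi$ be the set of triples $(A,b,\tilde b)$ such that $b\ne\tilde b$ and both $(A,b)$ and $(A,\tilde b)$ belong to $K$. On $\Pi$ write
$$z=z(A,b),\qquad\tilde z=z(A,\tilde b),\qquad p=|b-\tilde b|,\qquad q=|z-\tilde z|>0 .$$
The constants $C$ below may depend on $Y$, $Y_0$ and $K$.

*Step 1: an upper bound.* We claim that
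$$\int_\Pi\max\{p,\varepsilon q\}^{-m}\le C\log(1/\varepsilon),\qquad0<\varepsilon\le\tfrac12.\tag{1}$$
Fix $(A,b)\in K$. The point $z$ is not regular for $A$, so some unit vector $\nu$ is orthogonal to $A(T_z)$. By compactness of $Y_0$, the distance from $\tilde z-z$ to $T_z$ is at most $Cq^{1+\alpha}$. Writing $\tilde b-b=t\nu+\eta$ with $\eta\perp\nu$, we get $|t|\le Cq^{1+\alpha}$. Hence, with $\gamma=1/(1+\alpha)<1$,
$$\|\eta\|+|t|+\varepsilon|t|^\gamma\le C\max\{p,\varepsilon q\}.$$
After integration in $\eta\in\mathbb R^{m-1}$, the integral with respect to $\tilde b$ is at most
$$C\int_0^{C}\frac{dt}{t+\varepsilon t^\gamma}=\frac{C}{1-\gamma}\log\Big(1+\frac{C^{1-\gamma}}{\varepsilon}\Big).$$
Integration over $K$ proves (1).

For $0<\lambda\le\frac12$ define
$$\mathcal E(\lambda)=\int_{\Pi\cap\{p\le2n\lambda q\}}(\lambda q)^{-m}.$$
Changing the order of integration and using (1), we obtain
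$$\int_\varepsilon^{1/2}\mathcal E(\lambda)\frac{d\lambda}{\lambda}\le\frac1m\int_\Pi\max\Big\{\frac p{2n},\varepsilon q\Big\}^{-m}\le C\log(1/\varepsilon).\tag{2}$$

*Step 2: tilting.* Fix $\lambda$, and let $B$ be a random $m\times n$ matrix, uniformly distributed on $\{|B|\le\lambda\}$. Let $(A,b)\in K$. Since $d\ge m$, the point $z$ is almost surely regular for $A+B$. The system $(A+B,b+Bz)$ then lies outside $K$. For a suitable $C$, it therefore belongs to the open set
$$\Omega_\lambda=\{\sigma:0<\operatorname{dist}(\sigma,K)<C\lambda\}.$$
Note that $\operatorname{vol}\Omega_\lambda\to0$ as $\lambda\to0$.

Let $\mu_{A,B}$ be the image of Lebesgue measure on $\{b:(A,b)\in K\}$ under $b\mapsto b+Bz(A,b)$. For almost every $(A,B)$, this measure is carried by the section of $\Omega_\lambda$ at $A+B$. Lemma 2 and the Cauchy–Schwarz inequality give, for almost every $B$,
$$(\operatorname{vol}K)^2\le\operatorname{vol}\Omega_\lambda\int I(\mu_{A,B})\,dA .$$
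Take expectations and apply Fatou's lemma. With $\pi_t=\operatorname{Prob}\{|b-\tilde b+B(z-\tilde z)|\le t\}$, we get
$$(\operatorname{vol}K)^2\le\operatorname{vol}\Omega_\lambda\ \liminf_{t\to0}\int_\Pi t^{-m}\pi_t.\tag{3}$$

*Step 3: the contradiction.* The coordinates of $B(z-\tilde z)$ are independent, and their densities are at most $1/(2\lambda q)$. So $t^{-m}\pi_t\le(\lambda q)^{-m}$ everywhere.

Moreover, $\pi_t=0$ unless $p\le n\lambda q+t$. On the part of $\Pi$ where $p>2n\lambda q$, this condition forces $p\le2t$. On that part,
$$t^{-m}\pi_t\le2^m\max\{p,\lambda q\}^{-m}\,1_{\{p\le2t\}},$$
and the integral of the right-hand side tends to $0$ with $t$, by (1) and dominated convergence.

Thus (3) yields $\mathcal E(\lambda)\ge(\operatorname{vol}K)^2/\operatorname{vol}\Omega_\lambda$. Hence $\mathcal E(\lambda)\to\infty$ as $\lambda\to0$, which contradicts (2).

*Step 4: inequalities.* Let $W\neq\emptyset$. For almost every choice of the equations, their own feasible set mapping is lsc; this is trivial if $E=\emptyset$. Fix such equations, the vectors $a_t$ for $t\in W$, and a cube $U$. Let $Z$ be the solution set of the equations in $X\cap U$, and put
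$$\varphi=\sup_{x\in Z}\ \min_{t\in W}\,(a_t'x-b_t)\in[-\infty,+\infty].$$
If $\varphi<0$, then $\sigma\notin\Theta_c^{X\cap U}$. If $\varphi>0$, all slightly perturbed inequalities hold on a fixed neighborhood of some point of $Z$, so $\sigma\in\operatorname{int}\Theta_c^{X\cap U}$. As a function of $(b_t)_{t\in W}$, $\varphi$ vanishes at most once on each line parallel to $(1,\dots,1)$. By Fubini's theorem, $\mathcal N^{X\cap U}$ is null. $\square$

In some dimensions an elementary argument needs only $C^1$ smoothness.

**Proposition 4** *Let $X$ be a $C^1$ submanifold of dimension $d$. If $m\le1$, or $d\le m$, or $d\ge n-1$, then $\mathcal F^X$ is lsc at almost every $\sigma\in\Theta$.*

**Proof:** Step 4 above uses no smoothness, so we may take $W=\emptyset$. Let $Y=X\cap U$. If $d\le m$, Sard's theorem for $C^1$ mappings shows that $\mathcal N^Y$ is null.

In the other cases fix $A$ of rank $m$. Then $\dim A(T_z)\ge m-1$ for all $z\in Y$. So $Y$ is covered by countably many charts $\phi$, defined on products of open cubes, in which $A\phi(u,v)=(u,g(u,v))$ after a reordering of the equations.

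Let $b=(u,g(u,v))$, and suppose that $g(u,v_-)<b_m<g(u,v_+)$ for some $v_\pm$. Apply the Poincaré–Miranda theorem on the product of a small cube about $u$ with the segment $[v_-,v_+]$. It shows that $(A,b)\in\operatorname{int}\Theta_c^Y$. Hence $(A,b)\in\mathcal N^Y$ is possible only if $b_m$ is the maximum or the minimum of $g(u,\cdot)$. This leaves at most two values of $b_m$ for each chart and each $u$, and Fubini's theorem applies. $\square$

## 4 Mappings with prescribed tangents

In this section $d\ge4$, and $C$ denotes constants depending only on $d$. We identify an affine mapping $\ell(x)=Lx+b$ from $\mathbb R^d$ to $\mathbb R^3$ with $(L,b)$, and we put
$$Q=\{(L,b):|L|\le1,\ |b|\le1\}.$$
We say that $\ell$ is *tangent* to $f$ at $x$ if $f(x)=\ell(x)$ and $\nabla f(x)=L$.

A *cell* $w$ consists of a *domain* $D_w\subset\mathbb R^d$ and an affine mapping $\ell_w$, whose linear part is denoted by $P_w$. The domain is a closed box with center $c_w$ and sides parallel to the axes. The concentric box twice as large is $2D_w$.

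A *tree* is a rooted tree of cells in which each cell $w$ has finitely many children. The boxes $2D_v$ of these children must lie in $D_w$ and have disjoint interiors. For a child $v$ of $w$, let $\rho_v$ and $R_v$ be the least and the greatest half-side of $D_v$. We define:

- its *jump*, $J_v=\max_{2D_v}|\ell_v-\ell_w|$;
- its *slope*, $J_v/\rho_v$;
- its *shadow*, $S_v=\{\ell:\ell(x)\in[\ell_w(x),\ell_v(x)]\text{ for some }x\in2D_v\}$.

Suppose that $|L-P_w|\le4$ and $|L-P_v|\le4$. If $(L,b)\in S_v$, then $b$ is within $8dR_v$ of the segment $[\ell_w(c_v),\ell_v(c_v)]-Lc_v$. Therefore
$$\operatorname{vol}\{b:(L,b)\in S_v\}\le C(J_v+R_v)R_v^2.\tag{4}$$

**Lemma 5** *Consider a tree with root $o$ in which the maximal slopes of the generations have a finite sum. There is a $C^1$ mapping $f:\mathbb R^d\to\mathbb R^3$, equal to $\ell_o$ outside $D_o$, with the following properties.*

*(i) If $x\in D_w$ lies in the domain of no child of $w$, then either $f(x)=\ell_w(x)$, or $x\in2D_v$ and $f(x)\in[\ell_w(x),\ell_v(x)]$ for some child $v$.*

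*(ii) If $x$ lies in all the domains of an infinite branch, then $\ell_w(x)\to f(x)$ and $P_w\to\nabla f(x)$ along that branch.*

*(iii) On $D_w$, $|f-\ell_w|$ is at most the supremum of the sums of the jumps along the branches below $w$.*

**Proof:** By rescaling one bump function, choose smooth functions $\chi_v$ with values in $[0,1]$, equal to $1$ near $D_v$, supported in $\operatorname{int}2D_v$, and satisfying $|\nabla\chi_v|\le C/\rho_v$. Put
$$f=\ell_o+\sum_{v\ne o}\chi_v\,(\ell_v-\ell_{\mathrm{parent}(v)}).$$
The term of $v$ is bounded by $J_v$, and its derivative is bounded by $CJ_v/\rho_v$. The terms of one generation have disjoint supports, so the series converges in $C^1$. The partial sum through the generation of $w$ equals $\ell_w$ near $D_w$. This gives (i)–(iii). $\square$

Given $\ell$, write $y^w=\ell(c_w)-\ell_w(c_w)$. If two cells satisfy $\ell_v(c_v)=\ell_w(c_v)+s$, then
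$$y^v=y^w-s+(L-P_w)(c_v-c_w).\tag{5}$$

Let $\Delta$ be a $3\times d$ matrix with positive entries. We write $L\preceq\Delta$ if $|L_{pq}|\le\Delta_{pq}$ for all $p,q$, and $\mathbf 1$ for the matrix of ones. A *cube of type* $(h,r,\Delta)$ is a cell $w$ whose domain has all half-sides equal to $r$, together with the *target*
$$\mathcal T_w=\{\ell:L-P_w\preceq\Delta,\ |y^w|\le h\}.$$
The target contains the mappings that the descendants of $w$ are meant to make tangent. We call $\ell$, or its linear part $L$, *compatible* with $w$ if $L-P_w\preceq3\Delta$.

Tangency alone is easy to arrange.

**Example 6** Let $N$ be a multiple of $8$ with $(N/8)^d\ge2^{3d}N^3$. Generation $g$ will consist of cubes of type $(h_g,r_g,2^{-g}\mathbf 1)$, where $h_g=(2/N)^g$ and $r_g=(4/N)^g/(dN)$. The root has center $0$ and mapping $0$, so its target is $Q$.

For $w$ in generation $g$, cut $\{P:|P-P_w|\le2^{-g}\}$ into $2^{3d}$ equal cubes, and cut $[-h_g,h_g]^3$ into $N^3$ equal cubes. For each pair $(P,s)$ of centers, take a child $v$ with $P_v=P$ and $\ell_v(c_v)=\ell_w(c_v)+s$. The doubled domains fit in $D_w$ by the choice of $N$. Since $d2^{-g}r_g=h_g/N$, (5) shows that the children's targets cover $\mathcal T_w$.

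In Lemma 5, the terms of generation $g$ have first derivatives $O(2^{-g})$ and second derivatives $O(2^{-g}(N/4)^g)$. Thus $f\in C^{1,\alpha}$ whenever $(N/4)^\alpha<2$. By Lemma 5(ii), every $\ell\in Q$ is tangent to $f$. So, on the graph of $f$, a non-empty open set of systems of three equations have a non-regular solution, although Proposition 3 applies.

To obtain instability we must also keep most affine mappings away from the parts of the graph built for other targets. The next lemma does this while refining one entry of $L$.

**Lemma 7** *Let $M$ be an integer, sufficiently large in terms of $d$. Let $w$ be a cube of type $(h,r,\Delta)$ such that, for some entry $(i,j)$,*
$$|\Delta|=\Delta_{ij}=\delta,\qquad M^{-26}\le\delta r/h\le M^{-9}.$$
*Let $\widetilde\Delta$ be $\Delta$ with that entry replaced by $\delta/M$. Then there are a finite tree with root $w$ and a Borel set $\mathcal B_w$ of affine mappings with the following properties.*

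*(i) The leaves form the last generation. They are cubes of type $(\tilde h,\tilde r,\widetilde\Delta)$, with $\tilde h\le h/8$ and $\delta\tilde r/\tilde h=M^{-25}$. This type and the number of generations depend only on $M$, $(i,j)$ and the type of $w$. Every cell $v$ satisfies $|P_v-P_w|\le\delta$.*

*(ii) There are at most $M^3$ generations, all slopes are at most $\delta M^{36}$, and the jumps along any branch add up to at most $7h$.*

*(iii) The targets of the leaves cover $\mathcal T_w$, and their volumes add up to at most $C\operatorname{vol}\mathcal T_w$.*

*(iv) $\operatorname{vol}\mathcal B_w\le CM^{-1}\operatorname{vol}\mathcal T_w$. If $\ell\notin\mathcal B_w$ is compatible with $w$, then $\ell$ belongs to no shadow of the tree, and $\ell$ is compatible with every leaf $z$ such that $|y^z|\le9\tilde h$.*

**Proof:** Dividing all affine mappings by $\delta$, we may assume $\delta=1$. The linear parts of the cells will differ from $P_w$ only in the entry $(i,j)$, and there by at most $1$. Hence (4) applies to every compatible $L$.

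We let $\mathcal B_w$ be the set of compatible mappings for which the last assertion of (iv) fails. It suffices to bound its section at each compatible $L$ by $Ch^3/M$. All shadow volumes below refer to such a section.

*Step 1: reduction to $r=M^{-9}h$.* Suppose $r<M^{-9}h$, and let $k=\lceil M^{3/4}\rceil$. Cut $[-h,h]^3$ into $M^3$ equal cubes, and cut $D_w$ into $k^d\ge M^3$ equal cubes. For each center $s$ of the first family, take a child with mapping $\ell_w+s$, centered in its own cube of the second family. Give it the type $(h_1,r_1,\Delta)$, where
$$h_1=2h/M,\qquad r_1=\min\{r/(2k),\,M^{-9}h_1\}.$$
Since $dr\le h/M$, (5) shows that the new targets cover $\mathcal T_w$. Their volumes add up to $8\operatorname{vol}\mathcal T_w$. The jumps are at most $h$ and the slopes at most $M^{27}$. By (4), the shadows have total volume at most $CM^{-17}h^3$.

The ratio $r_1/h_1$ either equals $M^{-9}$ or exceeds $M^{1/5}r/h$. Repeating the operation, we reach the ratio $M^{-9}$ within $85$ generations, with jumps adding up to at most $2h$. The resulting cubes have the same compatible mappings as $w$. We can treat them separately, at the cost of a factor $8^{85}$ in $C$. So we now assume $r=M^{-9}h$, and we must keep the remaining sum of jumps at most $5h$.

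*Step 2: cutting into slats.* Let $u_0<\dots<u_G$ be the odd multiples of $M^{-2}$ in $[-M/2,M/2]$. Then $G\le M^3/2$. Put
$$\tau_0=2M^{-11}h,\qquad\tau_{g+1}=(1+6M^{-3})M^{-4}\tau_g .$$
A *slat of order $g$* is a cell $v$ whose domain has half-side $M\tau_g$ in direction $j$ and $M^{-13}\tau_g$ in the other directions. With $\lambda=(L-P_v)_{ij}$, its target is defined by
$$L-P_v\preceq\widetilde\Delta,\qquad|y_i^v|\le(1-u_g\lambda)\tau_g,\qquad|y_p^v|\le M^{11}\tau_g\quad(p\ne i).\tag{6}$$
On this target $|\lambda|\le1/M$, so $\frac12\le1-u_g\lambda\le\frac32$.

Cut $[-1,1]$ into $M$ equal intervals, with centers $\beta$. Cut $[-h,h]$ into $2M^{11}$ equal intervals, with centers $t$ and half-length $\tau_0/4$. For each pair $(\beta,t)$, give $w$ a child that is a slat of order $0$ with mapping
$$x\mapsto\ell_w(x)+\big(t+\beta(x-c_w)_j\big)e_i .$$
Place the $2M^{12}$ centers in a row, starting at $c_w$, in a coordinate direction other than $j$, with spacing $4M^{-13}\tau_0$. They stay within $8\tau_0/M$ of $c_w$. The doubled domains do not overlap, and they lie in $D_w$ because $r=M^2\tau_0/2$.

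Given $\ell\in\mathcal T_w$, choose $\beta$ nearest to $(L-P_w)_{ij}$ and $t$ nearest to $y_i^w$. The last term of (5) is at most $8d\tau_0/M\le\tau_0/4$. So the corresponding child $v$ satisfies $|y_i^v|\le\tau_0/2$ and $|y_p^v|\le2h=M^{11}\tau_0$. Thus the new targets cover $\mathcal T_w$. The jumps are at most $2h$.

*Step 3: turning the slats.* Let $v$ be a slat of order $g<G$. Cut each side of the box
$$\{s\in\mathbb R^3:|s_i|\le\tau_g,\ |s_p|\le M^{11}\tau_g\ (p\ne i)\}$$
into $M^4$ equal parts. For each of the $M^{12}$ resulting centers $s$, take a child $\bar v$ that is a slat of order $g+1$ with
$$\ell_{\bar v}=\ell_v+s,\qquad c_{\bar v}=c_v+u_gs_ie_j+a_s .$$

We choose the vectors $a_s\perp e_j$ so as to separate the domains. Number the values of $s_i$ consecutively. Put two centers $s$ in the same class if their numbers agree modulo $4M^3$ and their other two coordinates coincide. There are $4M^{11}$ classes.

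The cross-section of $D_v-c_v$ orthogonal to $e_j$ contains $\lfloor M^4/4\rfloor^{d-1}$ non-overlapping cubes of half-side $4M^{-17}\tau_g\ge2M^{-13}\tau_{g+1}$. Since $d\ge4$, there are more cubes than classes. Assign a different cube to each class, and let $a_s$ be its center.

Two children in the same class have centers whose distance in direction $j$ is at least
$$M^{-2}\cdot4M^3\cdot2M^{-4}\tau_g\ge4M\tau_{g+1}.$$
Hence no two doubled domains overlap. They lie in $D_v$ because $|u_gs_i|+2M\tau_{g+1}\le M\tau_g$.

By (5),
$$\begin{aligned}y_i^{\bar v}&=y_i^v-(1-u_g\lambda)s_i+((L-P_v)a_s)_i,\\ y_p^{\bar v}&=y_p^v-s_p+(L-P_v)_{pj}\,u_gs_i+((L-P_v)a_s)_p\qquad(p\ne i).\end{aligned}\tag{7}$$
Let $\ell$ satisfy (6). Choose $s_i$ nearest to $y_i^v/(1-u_g\lambda)$, and $s_p$ nearest to $y_p^v$. We have $|a_s|\le M^{-13}\tau_g$, $|(u_{g+1}-u_g)\lambda|\le2M^{-3}$ and $1-u_{g+1}\lambda\ge\frac12$. Therefore
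$$\begin{aligned}|y_i^{\bar v}|&\le(1-u_g\lambda+dM^{-9})M^{-4}\tau_g\\&\le(1-u_{g+1}\lambda+3M^{-3})M^{-4}\tau_g\le(1-u_{g+1}\lambda)\tau_{g+1},\\ |y_p^{\bar v}|&\le(M^7+M)\tau_g\le M^{11}\tau_{g+1}.\end{aligned}$$
So the children's targets cover the target of $v$. Their jumps are at most $M^{11}\tau_g$.

There are $n_g=2M^{12(g+1)}$ slats of order $g$, of which $n_g/M$ arise from each $\beta$. As $(1+6M^{-3})^{3G}\le e^9$,
$$n_g\tau_g^3\le CM^{-21}h^3.\tag{8}$$
Every slat of order $g$ has jump at most $M^{15}\tau_g$, and hence slope at most $M^{28}$. By (4), its shadow has volume at most $CM^{17}\tau_g^3$. The shadows of all the slats therefore have total volume at most
$$C(G+1)M^{-4}h^3\le Ch^3/M.\tag{9}$$

*Step 4: returning to cubes.* Let $v$ be a slat of order $G$. Cut the square $\{s:s_i=0,\ |s|\le M^{11}\tau_G\}$ into $M^{22}$ squares of half-side $\tau_G$. For each center $s$, take a child with mapping $\ell_v+s$ that is a cube of type $(\tilde h,\tilde r,\widetilde\Delta)$, where
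$$\tilde h=2\tau_G,\qquad\tilde r=2M^{-25}\tau_G .$$
Pack the doubled domains in the cube of half-side $M^{-13}\tau_G$ about $c_v$, which has room for $\lfloor M^{12}/4\rfloor^d$ of them. By (5) and (6), the targets of these leaves cover the target of $v$.

Their jumps are at most $M^{11}\tau_G$ and their slopes at most $M^{36}$. By (4) and (8), the shadows of all the leaves have total volume at most $CM^{-38}h^3$.

By (8), the sum of $\tilde h^3$ over the leaves is at most $CMh^3$. The range of one entry of $L$ has shrunk by the factor $M$, so (iii) follows. The jumps in Steps 2–4 add up to at most $2h+M^{11}\sum_g\tau_g\le5h$. Thus (i) and (ii) hold as well.

*Step 5: incompatible leaves.* Fix $L$ compatible with $w$. On all the cells arising from a given $\beta$, the number $\lambda=(L-P_w)_{ij}-\beta$ is the same, and $|\lambda|\le4$. The corresponding leaves are incompatible with $L$ exactly when $|\lambda|>3/M$.

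In that case $|1/\lambda|<M/3$. So there is $g=g(\beta)<G$ with $|u_g-1/\lambda|\le M^{-2}$, and then
$$|1-u_g\lambda|\le4M^{-2}.$$

Suppose that $|y^z|\le9\tilde h=18\tau_G$ for such a leaf $z$, and let $v$ be its ancestor of order $g$. Consider the passage from a slat of order $k$ to its child on the branch from $v$ to $z$. By (7), or by (5) when $k=G$, the vector $y$ changes by at most $CM^{11}\tau_k$, and its $i$-th coordinate changes by at most
$$\big(|1-u_k\lambda|+4dM^{-13}\big)\tau_k .$$
For $k>g$ we use $|1-u_k\lambda|\le1+2M$ and $\sum_{k>g}\tau_k\le4M^{-4}\tau_g$. Summing, we obtain
$$|y_i^v|\le CM^{-2}\tau_g,\qquad|y^v|\le CM^{11}\tau_g .$$

For given $L$ and $v$, these inequalities confine $b$ to a set of volume at most $CM^{20}\tau_g^3$. By (8), the union of these sets has volume at most
$$\sum_\beta\frac{n_{g(\beta)}}{M}\,CM^{20}\tau_{g(\beta)}^3\le Ch^3/M .$$
Together with the shadow estimates, this proves (iv). $\square$

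We now iterate the lemma. In the next statement it is essential that $\mathcal B$ is chosen before $K$.

**Proposition 8** *Let $d\ge4$, $\varepsilon>0$ and $y_0=(2d+2,0,0)'$. There is a Borel set $\mathcal B\subset Q$ with $\operatorname{vol}\mathcal B<\varepsilon$ and the following property. For every non-empty compact $K\subset Q$, there is a $C^1$ mapping $f:\mathbb R^d\to\mathbb R^3$, equal to $y_0$ outside $[-\frac12,\frac12]^d$, such that:*

*(i) every $\ell\in K$ is tangent to $f$ at some point of $[-\frac12,\frac12]^d$;*

*(ii) if $\ell\in Q\setminus(K\cup\mathcal B)$, then $\ell(x)\ne f(x)$ whenever $|x|\le2$.*

**Proof:** Let $N$ be a large integer, and put $M_k=N^k$ and $\delta_k=N^{-k(k-1)/2}$. Then $\delta_{k+1}=\delta_k/M_k$. The root $o$ has domain $[-\frac12,\frac12]^d$ and constant mapping $y_0$. Its only child $w_1$ is a cube of type $(1,N^{-25},\mathbf 1)$ with center $0$ and mapping $0$. Thus $\mathcal T_{w_1}=Q$.

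We extend the tree in rounds $k=1,2,\dots$. Round $k$ starts with $\Delta=\delta_k\mathbf 1$. For each of the $3d$ entries in turn, it applies Lemma 7 with $M=M_k$ to all current leaves. It ends with $\Delta=\delta_{k+1}\mathbf 1$ and
$$\delta_{k+1}r/h=M_k^{-26}\in[M_{k+1}^{-26},M_{k+1}^{-9}],$$
so the next round can start. We call the cubes to which the lemma is applied *main cubes*.

Define
$$\mathcal B=Q\cap\Big(S_{w_1}\cup\bigcup_{w\text{ main}}\mathcal B_w\Big).$$
If $C_1\ge1$ is the constant of Lemma 7, then (4) and parts (iii) and (iv) of that lemma give
$$\operatorname{vol}\mathcal B\le CN^{-50}+3dC_1\operatorname{vol}Q\sum_{k\ge1}\big(C_1^{3d}/N\big)^k .$$
Fix $N$ so that this is less than $\varepsilon$. The maximal slopes of the generations below $w_1$ add up to at most $3d\sum_k\delta_kM_k^{39}$, which is finite.

Now let $K$ be given. Retain a cell if it lies on an infinite branch along which the targets of all the main cubes contain one and the same element of $K$. Let $f$ be the mapping that Lemma 5 associates with the retained tree. By Lemma 5(iii) and Lemma 7(i)–(ii), each retained main cube $z$, of type $(h,r,\Delta)$, satisfies
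$$|f-\ell_z|\le8h\quad\text{on }D_z.\tag{10}$$
The target of a main cube $w$ contains $\ell_w$, and the diameters of these targets tend to $0$ along any infinite branch.

(i) Let $\ell\in K$. By Lemma 7(iii), $\ell$ belongs to the targets of all the main cubes of some infinite branch. This branch is retained, and $\ell_w\to\ell$ along its main cubes. By Lemma 5(ii), $\ell$ is tangent to $f$ at a common point of the domains.

(ii) Let $\ell\in Q\setminus\mathcal B$, and suppose that $\ell(x)=f(x)$ with $|x|\le2$. We must show that $\ell\in K$. We construct a descending sequence of retained main cubes $w$ such that
$$x\in D_w,\qquad\ell\notin S_w,\qquad\ell\text{ is compatible with }w.\tag{11}$$
Since $|\ell(x)|\le2d+1$, we have $f(x)\ne y_0$. As $\ell\notin S_{w_1}$, Lemma 5(i) gives $x\in D_{w_1}$. So (11) holds for $w_1$.

Assume (11) for $w$, and consider the tree that Lemma 7 attaches to $w$. By part (iv) of that lemma, $\ell$ belongs to none of its shadows. Repeated use of Lemma 5(i) shows that $x\in D_z$ for one of its retained leaves $z$. By (10),
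$$|y^z|\le8\tilde h+4d\,\delta\tilde r\le9\tilde h .$$
Hence $\ell$ is compatible with $z$, and (11) holds for $z$.

Along this sequence $P_w\to L$ and $\ell_w(x)\to f(x)=\ell(x)$, so $\ell_w\to\ell$. The targets of these cubes meet $K$ and their diameters tend to $0$. Since $K$ is closed, $\ell\in K$. $\square$

## 5 Failure of lower semicontinuity of $\mathcal F^X$

**Proposition 9** *Let $W=\emptyset$ and $3\le m<d\le n-3$. There is a compact $C^1$ submanifold $X\subset\mathbb R^n$, diffeomorphic to the $d$-dimensional sphere, such that the consistent systems that are not RHS-stably consistent form a set of positive measure. The mapping $\mathcal F^X$ is lsc at none of these systems.*

**Proof:** Apply Proposition 8 in dimension $d_0=d-m+3\ge4$, with $\varepsilon=\frac12\operatorname{vol}Q$. Let $\mathcal G=Q\setminus\mathcal B$, and let $\mathcal G_L$ be its section at $L$.

*Step 1: choice of $K$.* Draw $b^1,b^2,\dots$ independently and uniformly from $[-1,1]^3$. For fixed $L$, the following holds almost surely: whenever an open rational cube meets $\mathcal G_L$ in positive measure, that intersection contains some $b^k$. By Fubini's theorem we can fix a sequence for which this holds for almost every $L$. Then almost every $(L,b)\in\mathcal G$ is a limit of points $(L,b^k)\in\mathcal G$.

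Let $Z\subset\mathbb R^3$ be an open set of volume less than $1$ that contains every $b^k$. Put
$$K=\{(L,b)\in Q:b\notin Z\}.$$
Then $\operatorname{vol}(K\cap\mathcal G)\ge\frac38\operatorname{vol}Q$. Let $f$ correspond to $K$ in Proposition 8. For almost every $(L,b)\in K\cap\mathcal G$, the equation
$$f(x)=Lx+b,\qquad|x|<1,\tag{12}$$
has a solution, while it has none when $b$ is replaced by suitable points $b^k$ arbitrarily close to $b$.

*Step 2: closing the graph.* Write the points of $\mathbb R^n$ as
$$(x,\xi,y,\zeta)\in\mathbb R^{d_0}\times\mathbb R^{m-3}\times\mathbb R^3\times\mathbb R^{n-d-3},$$
and put $\kappa=2d_0+2$. Let $\psi(\xi)$ be a smooth function equal to $1$ for $|\xi|\le\kappa$ and to $0$ for $|\xi|\ge2\kappa$. If $m=3$, take $\psi=1$. On $V=\{|x|<1,\ |\xi|<3\kappa\}$ define
$$\tilde f(x,\xi)=y_0+\psi(\xi)\,(f(x)-y_0),$$
and choose $H>2+\sup|\tilde f|$.

In the $(d+1)$-dimensional coordinate subspace of $(x,\xi,y_1)$, take the points at Euclidean distance $1$ from $\operatorname{cl}V\times[\kappa+1,H-1]$. They form a $C^1$ sphere on which $|x|\le2$ and $y_1\ge\kappa$. Over $V$ it consists of two flat faces, at heights $\kappa$ and $H$.

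Replace the lower face $V\times\{y_0\}$ by the graph of $\tilde f$, keeping $\zeta=0$. Near the boundary of $V$ we have $\tilde f=y_0$, and everywhere $\tilde f_1<H$. So the result is an embedded $C^1$ sphere $X$.

*Step 3: the systems.* Consider the $m$ equations
$$\xi=L_1x+b_1,\qquad y=Lx+b,\tag{13}$$
where $(L,b)\in Q$, $|L_1|\le1$ and $|b_1|\le1$. Any solution in $X$ has $|\xi|<\kappa$ and $|y|<\kappa$. It therefore lies on the graph, at a point where $\psi=1$. Thus (13) is consistent relative to $X$ if and only if (12) has a solution. By Step 1, for a set of $(L,b,L_1,b_1)$ of positive measure, (13) is consistent but not RHS-stably consistent.

Finally, split a general coefficient matrix into blocks $A_1,A_2,A_3$ acting on $x$, $(\xi,y)$ and $\zeta$. Fix $A_3$ and an invertible $A_2$. On $X$, multiplication by $A_2^{-1}$ puts the system in the form (13). This is a linear isomorphism of the remaining data, and it maps RHS perturbations onto RHS perturbations. Fubini's theorem completes the proof. $\square$

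If $X$ may be unbounded, the conclusion of Proposition 3 can be reversed completely.

**Corollary 10** *Let $W=\emptyset$ and $3\le m<d\le n-3$. There is a $d$-dimensional $C^1$ submanifold $X$, closed in $\mathbb R^n$ and formed by countably many disjoint spheres, such that $\mathcal F^X$ fails to be lsc at almost every $\sigma\in\Theta$.*

**Proof:** Shrink the sphere of Proposition 9 to a sphere $X_1$ inside the Euclidean unit ball.

Multiplying a system on the left by an invertible matrix does not affect lower semicontinuity. By the polar decomposition, we may therefore work with *normalized* systems, in which $A$ has orthonormal rows. On them we use the product of the rotation invariant probability in $A$ and Lebesgue measure in $b$. The Borel set $\mathcal N_1$ of normalized systems at which $\mathcal F^{X_1}$ is not lsc has positive measure. Its elements are consistent, so they satisfy $\|b\|\le1$.

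For each $p\in10\mathbb Z^n$, choose a uniformly distributed orthogonal matrix $O_p$ and a point $v_p$ uniformly distributed in the Euclidean ball of radius $3$. Make all choices independently, and put
$$X=\bigcup_p\,(O_pX_1+p+v_p).$$
The pieces lie in the balls of radius $4$ about the points $p$, which are at distance at least $2$ from each other. So $X$ is a closed $C^1$ submanifold. Moreover, $\mathcal F^X$ is not lsc at a normalized system $(A,b)$ as soon as, for some $p$,
$$(AO_p,\ b-Ap-Av_p)\in\mathcal N_1.\tag{14}$$

Since $m<n$, the row space of almost every $A$ contains no non-zero integer vector. For such $A$, Kronecker's theorem shows that $A(10\mathbb Z^n)$ is dense in $\mathbb R^m$. Hence, for every $b$, infinitely many $p$ satisfy $\|b-Ap\|\le1$.

For these $p$, the density of $b-Ap-Av_p$ on the unit ball is bounded below by a positive constant independent of $p$. The matrix $AO_p$ is uniformly distributed and independent of this vector. The corresponding events (14) are thus independent, with probabilities bounded away from $0$, and almost surely one of them occurs. By Fubini's theorem, almost every choice of $X$ has the required property. $\square$

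## 6 Conclusions

For finite systems, convexity in [1, Proposition 13] can be replaced by $C^{1,\alpha}$ regularity, for any $\alpha>0$, if one asks for lower semicontinuity at almost every system. It cannot in general be replaced by $C^1$ regularity, even for compact $X$ and even if only RHS-stable consistency is required.

To illustrate the difference, consider
$$P:\quad\text{Min}\ \ c'x\quad\text{s.t.}\quad Ax=b,\ \ x\in X,$$
where $X$ is compact and $(A,b)$ has independent Gaussian entries.

- If $X$ is a $C^{1,\alpha}$ submanifold, the optimal value, taken as $+\infty$ for inconsistent data, is almost surely continuous at $(A,b)$. This follows from Proposition 3 and the upper semicontinuity given by [1, Propositions 4 and 20]. Also, $AX$ has a boundary of measure zero for almost every $A$.
- If $X$ is the $C^1$ sphere of Proposition 9, then with positive probability $P$ is feasible but becomes infeasible under arbitrarily small changes of $b$. Equivalently, the boundary of $AX$ has positive measure for a set of matrices $A$ of positive measure. The smallest instance has three equations and a four-dimensional sphere in $\mathbb R^7$.

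For systems of equations on $C^1$ submanifolds, Propositions 4 and 9 decide every triple $(m,d,n)$ except those with $d>m$ and $\min\{m,n-d\}=2$. We have not settled that case. Our construction needs the factor $R_v^2$ in (4), which is the cross-section of a thin tube in $\mathbb R^3$. In the plane this factor becomes $R_v$, and estimate (9) is lost.
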